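# Multilayer Attention Learns a Hidden Hierarchy: End-to-End Joint Dynamics of Softmax Attention and MLP

Claude

*Autonomous unpublished manuscript*

## Abstract

JoMA (Tian et al., 2024) suggested that a multilayer Transformer discovers the latent tree behind its data one level per layer, helped by attention that first becomes sparse and then dense. The multilayer part of that account was qualitative. We prove a version of it for a stylized network of arbitrary depth, with softmax attention, residual connections and one tanh hidden node per position. The data are the $n$ leaves of a latent tree with odd branching and unknown topology. All layers are trained together by gradient flow on one contrastive objective, with full backpropagation, from uniform attention and exponentially small weights. We show that the attention in layer $s$ recovers level $s$ of the tree, and that the hidden nodes converge to recursive-majority estimates of the latent variables. Above an explicit correlation threshold, $O(\log n)$ samples suffice, which is optimal for any algorithm. We also prove that attention entropy drops and rebounds along the same trajectory. The rebound takes time linear in $n$ under joint training, and exponential in $n$ in a layer whose MLP weight is frozen.

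## 1 Introduction

A convolutional network is told in advance which inputs belong together. A Transformer starts with every token attending to every other token, and has to find the grouping itself. If the data are hierarchical, it has to do so repeatedly, each time on features that the lower layers are still learning. This leads to the question studied here:

> *Can gradient training of all layers at once discover an unknown hierarchy of arbitrary depth?*

Tian et al. (2024) proposed a mechanism for data from a hierarchical binary latent tree (HBLT). Attention groups tokens that co-occur often, MLP nodes turn the groups into latent variables, and the next layer repeats the process. Three steps of that argument were left open:

- The gradient arriving from upper layers was assumed to be stationary.
- The alignment of hidden nodes with latents was assumed, and then checked in experiments.
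- The sparse-then-dense behavior was derived for an approximate equation with unnormalized attention.

We give a model in which all three steps are replaced by proofs. Our main result (Theorem 3) shows that gradient flow learns the whole tree from the bottom up, and that every hidden node becomes an estimator of one latent variable. Training uses no layerwise schedule, stop-gradient, intermediate labels or fresh samples. When the edge correlation exceeds a threshold $\rho_c\le 1.26/\sqrt d$, where $d$ is the branching number, it needs only $O(\log n)$ samples. At that sample size the correlation $n^{-\Theta(1)}$ between two distant tokens is far below the sampling noise. The network sees the upper levels through the latents it has already reconstructed.

Our second result (Theorem 4) describes the path taken. A query first puts almost all of its attention on its most salient sibling, and later spreads it evenly over all siblings. The second step matters because a node that reads one sibling can only copy it, while a node that reads all of them can correct errors.

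### 1.1 Related Work

**Learning hierarchical data.** Mossel (2016) proposed tree broadcast models as a test case for deep learning, and Malach & Shalev-Shwartz (2018) analyzed a layerwise algorithm with clustering steps. The closest optimization result is that of Ren et al. (2026). They learn the Random Hierarchy Model with a convolutional network that is trained layerwise and whose patches match the known tree. On the same fixed tree, Korchinski et al. (2026) prove nearly depth-independent sample complexity for a clustering algorithm, and observe it empirically for networks trained end to end. Those models have richer production rules than ours, so the results are not nested. Allen-Zhu & Li (2023) train the layers of deep quadratic networks jointly with a specialized algorithm. To our knowledge, no earlier result shows end-to-end training recovering an unknown latent tree of unbounded depth.

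**Dynamics of attention.** Tian et al. (2023) and Varre et al. (2026) prove that attention becomes sparse in one-layer models. Chen et al. (2026) explain cycles of focus and dilution in one layer by stagewise linearization. Nichani et al. (2024) and Cheng et al. (2025) show that one attention layer can learn a graph on *observed* tokens. Wang et al. (2025) train deep Transformers on compositions using easy-to-hard data. Slow escape from a saturated softmax is known from policy gradient methods (Mei et al., 2020).

**Ideas we borrow.** Alternating between finding siblings and estimating parents by recursive majority is the phylogenetic method of Mossel (2004); see also Daskalakis et al. (2011). The $O(\log n)$ rate is theirs, and what we show is that gradient flow finds such a procedure. Our objective adds up the squared-activity "goodness" of Hinton (2022) over layers, and contrasts data with noise as in Gutmann & Hyvärinen (2010). For a single query it reduces to a quadratic program on the simplex, of the kind studied by Motzkin & Straus (1965) and Pavan & Pelillo (2007). The substitution $u=e^{-z}$ is a standard link between reparameterization and mirror descent (Amid & Warmuth, 2020).

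## 2 Problem Setting

**Data.** Let $d\ge3$ be odd. Consider a complete $d$-ary tree of depth $L$ whose $n=d^L$ leaves are assigned to positions $1,\dots,n$ in an unknown order. Leaves have height $0$. Each node $v$ carries a variable $y_v\in\{\pm1\}$, and the root has an arbitrary law. Independently, every other node copies its parent with probability $(1+\rho_v)/2$ and flips it otherwise. A sample $x\in\{\pm1\}^n$ lists the leaves. This is the HBLT model with a binary root. The training set consists of $N$ independent samples and $N$ independent uniform noise sequences from $\{\pm1\}^n$.

**Network.** Put $h^0=x$. For layers $s=1,\dots,L$ and positions $i$, let

$$
b^s_i=\mathrm{softmax}(z^s_i),\qquad f^s_i=\lambda h^{s-1}_i+(1-\lambda)\sum_j b^s_{ij}h^{s-1}_j,\qquad h^s_i=\tanh(w_sf^s_i).
$$

The trained parameters are the logits $z^s_i\in\mathbb R^n$, which are free parameters as in JoMA, and the MLP weights $w_s\in\mathbb R$, which are shared across positions. We write $p^s_{ij}=\lambda\mathbb I(j=i)+(1-\lambda)b^s_{ij}$, so that $f^s_i=\sum_jp^s_{ij}h^{s-1}_j$.

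**Training dynamics.** For a function $X$ of the input, define the empirical contrast

$$
\langle X\rangle=\hat{\mathbb E}_{\rm data}[X]-(1-c)\,\hat{\mathbb E}_{\rm noise}[X],
$$

where $c\in(0,1)$. Note that $|\langle X\rangle|\le2\max|X|$. Every layer writes to one scalar output $\Phi$, and all parameters $\Theta$ follow gradient ascent at the same rate:

$$
\Phi(x)=\frac1{2n}\sum_{s,i}(w_sf^s_i)^2,\qquad \dot\Theta=\nabla_\Theta\langle\Phi\rangle,\qquad z^s_i(0)=0,\quad w_s(0)=\varepsilon>0. \tag{1}
$$

**Recursive majority.** At a leaf put $M_v=y_v$. At any other node, let $M_v$ be the majority of the values $M$ at its children. We write $M^s_j$ for $M_v$ at the height-$s$ ancestor $v$ of position $j$.

Let $\mu(t)$ be the expected majority of $d$ independent signs of mean $t$. Then

$$
\mu'(t)=\rho_c^{-1}(1-t^2)^{(d-1)/2},\qquad \rho_c:=\frac{2^{d-1}}{d\binom{d-1}{(d-1)/2}}.
$$

For example, $\rho_c=2/3$ when $d=3$. Given $\rho\in(0,1)$, define

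$$
\varphi_0=1,\qquad \varphi_s=\mu(\rho\varphi_{s-1}),\qquad a_s=\rho^2\varphi_{s-1}^2 .
$$

The function $\mu$ is increasing and strictly concave on $[0,1]$, and fixes $0$ and $1$. Hence $\varphi_s\ge\rho^s$, and $\varphi_s$ decreases to a limit $\varphi_\infty$ that is positive exactly when $\rho>\rho_c$.

**Hyperparameters.** Fix any $\lambda\in(\frac1d,\frac2{d+1})$ and put $q=\frac{1-\lambda}{d-1}$, so that $q<\lambda<2q$. Take

$$
c=a_L/2\ \text{ if }\rho^2<1-1/d,\qquad c=\rho^6\ \text{ otherwise.} \tag{2}
$$

When $\rho>\rho_c$, this value is bounded below independently of $n$. For every fixed $\rho$ it is at least $n^{-O(1)}$.

## 3 Joint Dynamics under Full Backpropagation

JoMA eliminates the attention logits through a first integral, which needs extra assumptions in the softmax case. We instead absorb the MLP weight into a change of time, which is exact for softmax. The influence of the upper layers on node $(s,i)$ is

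$$
g^s_i=\frac{\tanh'(w_sf^s_i)}{w_s}\,\frac{\partial}{\partial h^s_i}\Big[\frac12\sum_{k>s}w_k^2\|f^k\|_2^2\Big].
$$

**Theorem 1 (Joint dynamics).** *Let $u^s_{ij}=e^{-z^s_{ij}}$, $Z^s_i=\sum_j1/u^s_{ij}$ and $\hat G^s_{ij}=\langle(f^s_i+g^s_i)h^{s-1}_j\rangle$. Along (1), the weights stay positive, $\prod_ju^s_{ij}=1$, and*

$$
\dot w_s=\frac{w_s}n\sum_{i,j}p^s_{ij}\hat G^s_{ij},\qquad
\dot u^s_{ij}=\frac{(1-\lambda)w_s^2}{nZ^s_i}\Big(\sum_lb^s_{il}\hat G^s_{il}-\hat G^s_{ij}\Big). \tag{3}
$$

*Moreover, for all logits, all positive weights and all inputs,*

$$
|g^s_i|\le n\tanh'(w_sf^s_i)\sum_{k>s}\ \prod_{l=s+1}^kw_l^2 . \tag{4}
$$

**Remarks.** By (4), backpropagation into a layer is negligible if the upper weights are still small, or if the layer is saturated with a margin. We will show that each layer enters the second regime before it leaves the first. This takes the place of the stationary-gradient assumption.

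## 4 Training Dynamics of a Single Query

Fix a layer $s$ and let $R=L-s+1$. For $0\le k\le R$, let $B_k(j)$ be the set of positions that share the height-$(s-1+k)$ ancestor of $j$. We call $B_0(j)$ the *group* of $j$. There are $n_s=d^R$ groups, each of size $m=d^{s-1}$. Let $D(j,l)$ be the least $k$ with $l\in B_k(j)$.

Relative to a query $i$, a position $j$ is a *duplicate* if $D(i,j)=0$, a *sibling* if $D(i,j)=1$, and an *outsider* otherwise. The siblings form $d-1$ groups $S_1,\dots,S_{d-1}$, whose union we denote by $S$.

If all $\rho_v=\rho$, the expectation of $\langle M^{s-1}_jM^{s-1}_l\rangle$ is $a_sK_{jl}$, where

$$
K_{jl}=\begin{cases}1-\kappa,&D(j,l)=0,\\ \rho^{2(D(j,l)-1)},&D(j,l)\ge1,\end{cases}\qquad \kappa=1-c/a_s .
$$

By Lemma 1 in the appendix, the choice (2) gives a constant $\nu=\nu(d,\rho)>0$ such that, in every layer,

$$
\nu\le\kappa\le\min\{1,\ d(1-\rho^2)-\nu\}. \tag{5}
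$$

Now drop the indices $s$ and $i$. Put $G_j=\hat G_j/a_s$, and change time by

$$
\frac{d\tau}{dt}=\frac{(1-\lambda)a_sw_s^2}{nZ}. \tag{6}
$$

With primes denoting $d/d\tau$, the attention equation becomes

$$
u_j'=\bar G-G_j,\qquad \bar G=\sum_lb_lG_l,\qquad b_j=\frac1{Zu_j},\qquad\prod_ju_j=1. \tag{7}
$$

**Theorem 2 (A query finds all of its siblings).** *Assume (5) and let $\eta\in(0,1)$. There are $\delta\in(0,\frac12]$ and $\gamma,\tau_*>0$, depending only on $d,\lambda,\nu,\eta$, with the following property. Let $u$ be a positive solution of (7) on $[0,\infty)$, with continuous $G$, such that*

$$
|u_j(0)-1|\le\delta,\qquad |G_j(\tau)-(Kp(\tau))_j|\le\delta\qquad\text{for all }j,\tau. \tag{8}
$$

*Then for all $\tau\ge\tau_*$, the attention outside $S$ is at most $1/(\gamma\tau)\le\eta$, and each sibling group has attention within $\eta$ of $1/(d-1)$.*

**Remarks.** The errors in (8) may be adversarial, and the tolerance $\delta$ does not depend on $n$. This is why $O(\log n)$ samples will suffice.

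Duplicates co-occur perfectly with the query, yet they lose. They agree with it on noise too, so the contrast discounts them. This stops a layer from relearning a group that a lower layer has already formed.

## 5 How Does the Network Learn the Hierarchy?

**Theorem 3 (End-to-end learning of the latent tree).** *Fix $d$, $\lambda$ and $\rho,\eta\in(0,1)$, and choose $c$ by (2). There are $C,\delta_1>0$, depending only on $d,\lambda,\rho,\eta$, for which the following holds at every depth $L$. Suppose that either all $\rho_v=\rho$, or $\rho>\rho_c$ and all $|\rho_v-\rho|\le\delta_1$. Let*

$$
N\ge Cc^{-2}\log n,\qquad 0<\varepsilon\le\exp(-Cn/c^2).
$$

*With probability at least $1-1/n$ over the training set, the flow (1) exists for all time, and there are times*

$$
0=t_0<t_1<\dots<t_L\le Cc^{-1}L\log(1/\varepsilon)
$$

*such that, for every layer $s$ and position $i$:*

1. ***The layer waits.*** *For $t\le t_{s-1}$, all logits of layer $s$ have absolute value at most $\eta$.*
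2. ***Attention recovers level $s$.*** *For $t\ge t_s$, the row $b^s_i$ gives each sibling group a mass within $\eta$ of $1/(d-1)$. Its remaining mass is at most $\eta$ and tends to $0$.*
3. ***Hidden nodes recover the latents.*** *For $t\ge t_s$, we have $\max_{x\in\{\pm1\}^n}|h^s_i(x)-M^s_i(x)|\le\eta$, and this error tends to $0$.*

**Remarks.** For $\eta<1/(2d)$, the tree can be read off exactly. Given the groups of layer $s$, the sibling groups of a query are those that receive more than $1/(2d)$ of its attention.

For $\rho>\rho_c$, the theorem needs $O(\log n)$ samples and, at the largest allowed $\varepsilon$, time $O(n\log n)$. In that regime the limiting correlation $\mathbb E[M_vy_v]$ between a hidden node and its latent is bounded below at all heights (Lemma 2). For homogeneous trees with $\rho\le\rho_c$, the topology is still recovered from polynomially many samples.

**The sample size is optimal.** There are $n!/(d!)^{(n-1)/(d-1)}\ge(n/(ed))^n$ hierarchies on $n$ positions, while $N$ samples take only $2^{nN}$ values. An algorithm that identifies a uniformly random hierarchy with probability $1/2$ therefore needs $N\ge\log_2n-O(1)$.

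**Class labels.** In JoMA's version of the model the root is a class label, so its children may have an arbitrary joint law. For $\rho>\rho_c$, Theorem 3 then holds for a network with $L-O(1)$ layers (see the end of Appendix A.4).

### 5.1 Attention Becomes Sparse, Then Dense

Call a sibling group $S_*$ *$\zeta$-salient* for query $i$ in layer $s$ if

$$
\mathbb E[M^{s-1}_iM^{s-1}_j]\ge\mathbb E[M^{s-1}_iM^{s-1}_l]+\zeta\qquad\text{for all }j\in S_*,\ l\in S\setminus S_* .
$$

If the $\rho_v$ are independent and uniform on $[\rho-\delta_1,\rho+\delta_1]$, formula (13) below shows that a given query has such a group with probability $1-O(\zeta)$.

**Theorem 4 (Drop and rebound).** *In the setting of Theorem 3, let $\rho>\rho_c$ and $\zeta>0$. After enlarging $C$ in terms of $\zeta$, there is a constant $c'>0$ such that the following hold with probability at least $1-1/n$.*

1. *Suppose $n_s\ge C$ and query $i$ has a $\zeta$-salient group $S_*$ in layer $s$. At some time $t^\circ\in(t_{s-1},t_s)$, its attention outside $S_*$ is at most $e^{-c'n_s}$, and $w_s(t^\circ)\ge e^{c'n_s}$.*
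2. *Suppose instead that the network has only its first layer, with $w_1$ frozen at $w>0$, and that $n\ge C$. For a query with a $\zeta$-salient group $S_*$, the attention outside $S_*$ is at most $e^{-c'n}$ at some time $t^\circ\ge e^{c'n}/w^2$.*

**Remarks.** Consider the entropy of a row as a distribution over groups. In the first layer this is the usual attention entropy. By Theorems 3 and 4, it starts at $\log n_s$, falls to $e^{-\Omega(n_s)}$, and ends near $\log(d-1)$.

The rebound cannot be completed until the MLP weight is exponentially large. Joint training with $\varepsilon=e^{-\Theta(n)}$ supplies such a weight in time $O(n)$ per layer. A frozen weight of polynomial size needs exponential time.

**Why the rebound is useful.** Suppose all rows stayed one-hot and all nodes were saturated. Since $\lambda<1/2$, every hidden node would copy a single leaf. Its correlation with any latent of height $s$ would then be at most $(\max_v\rho_v)^s$. After the rebound, the correlation with its own latent is bounded below uniformly in $s$.

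## 6 Discussion

**What the model leaves out.** Tokens have one channel, attention logits are free parameters, and the MLP of each layer has one trained weight. The residual weight is chosen from $d$, and $c$ is chosen from $\rho$ (the proof uses only (5)). The objective is linear in the output and reads every layer. We make no claim about next-token prediction.

**Initialization and time.** The exponentially small $\varepsilon$ keeps the upper layers inactive during the delay identified in Theorem 4. We do not know whether a polynomially small $\varepsilon$ suffices. Our time bounds concern the continuous flow, whose weights grow exponentially, and are not counts of gradient steps.

**Branching and thresholds.** Odd branching avoids ties in the majority. The threshold $\rho_c$ exceeds the Kesten–Stigum value $1/\sqrt d$ by a factor of at most $1.26$. Even branching, and logarithmic sample size between the two thresholds, remain open for trained networks.

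## 7 Conclusion

In a softmax attention network of arbitrary depth, one gradient flow recovers an unknown latent tree and estimates its latent variables. Above the recursive-majority threshold it does so with an optimal number of samples. The bottom-up order of learning, the alignment of hidden nodes with latents, and the drop and rebound of attention entropy all follow from the dynamics.

## Appendix A: Proofs

### A.1 Joint dynamics (Theorem 1)

By the chain rule,

$$
\frac{\partial\Phi}{\partial f^s_i}=\frac{w_s^2}n(f^s_i+g^s_i),\qquad
\frac{\partial\Phi}{\partial w_s}=\frac{w_s}n\sum_if^s_i(f^s_i+g^s_i).
$$

The second identity gives the equation for $w_s$. The output $\Phi$ is even in $w_s$, so the set $\{w_s=0\}$ is invariant and $w_s$ stays positive.

Since $\partial f^s_i/\partial z^s_{ij}=(1-\lambda)b^s_{ij}(h^{s-1}_j-\sum_lb^s_{il}h^{s-1}_l)$, the first identity gives

$$
\dot z^s_{ij}=\frac{(1-\lambda)w_s^2}n\,b^s_{ij}\Big(\hat G^s_{ij}-\sum_lb^s_{il}\hat G^s_{il}\Big).
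$$

These derivatives sum to zero over $j$, so $\prod_ju^s_{ij}=1$. Multiplying by $-u^s_{ij}$ and using $u^s_{ij}b^s_{ij}=1/Z^s_i$ completes (3).

Each matrix $(p^k_{ij})$ is row-stochastic, and $\tanh$ is 1-Lipschitz and vanishes at $0$. Hence, for $k>s$,

$$
\Big|\frac{\partial f^k_j}{\partial h^s_i}\Big|\le\prod_{s<l<k}w_l,\qquad |f^k_j|\le w_s\prod_{s<l<k}w_l .
$$

Substituting these bounds into the definition of $g^s_i$ gives (4). ∎

### A.2 A single query (Theorem 2)

Set

$$
\gamma=\frac{\nu(\lambda-q)}{4d},\qquad\gamma_1=\frac{\nu\eta}{16d^2},\qquad\theta_0=\min\Big\{\frac\gamma2,\frac{\gamma_1}4\Big\},\qquad\tau_0=\frac1{\gamma\theta_0}.
$$

We take $\delta\le\min\{\gamma/8,\gamma_1/4\}$ and reduce it once more in Step 3. For a set $E$ of positions, $p(E)$ and $b(E)$ denote its total mass.

The entries of $K$ lie in $[0,1]$. So (7), (8) and the AM–GM inequality give

$$
|u_j'|\le2,\qquad u_j\le2+2\tau,\qquad n\le Z\le n(2+2\tau)^n. \tag{9}
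$$

For the last bound, use $1/u_j=\prod_{l\ne j}u_l$.

**Step 1: decomposing the kernel.** Let $\alpha_k=\rho^{2(k-1)}(1-\rho^2)$ for $1\le k<R$, and let $\alpha_R=\rho^{2(R-1)}$. These numbers sum to $1$, and

$$
(Kp)_j=\sum_{k=1}^R\alpha_k\,p(B_k(j))-\kappa\,p(B_0(j)).
$$

Put $\beta_1=\alpha_1-\kappa/d$ and $\beta_k=\alpha_k$ for $k\ge2$. By (5), $\beta_1\ge\nu/d$, so $\beta_1(\lambda-q)\ge4\gamma$. With $H_j=\sum_k\beta_kp(B_k(j))$,

$$
(Kp)_j=H_j+\kappa\big[p(B_1(j))/d-p(B_0(j))\big]. \tag{10}
$$

Let $U$ and $G_S$ be the unweighted means of $u_j$ and $G_j$ over $S$, and let $\sigma=p(S)/(d-1)$. We have $\sigma\le q$ and $p(B_0(i))\ge\lambda$. Therefore

$$
p(B_1(i))\ge d\sigma+\lambda-q,\qquad G_S\ge H_i-\delta. \tag{11}
$$

We claim that, at all times,

$$
G_S-G_j\ge2\gamma\qquad\text{for every }j\notin S. \tag{$*$}
$$

For a duplicate $j$, (10) gives $G_S-G_j\ge\kappa(\lambda-q)-2\delta\ge3\gamma$. It remains to treat outsiders.

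**Step 2: consequences of $(*)$.** Suppose $(*)$ holds at all times before $\tau$, which is vacuous for $\tau=0$. For $j\notin S$ we have $(u_j-U)'=G_S-G_j$, and so

$$
u_j-U\ge2\gamma\tau-2\delta,\qquad u_j\ge\gamma/4. \tag{12}
$$

The second bound follows from the first when $\tau\ge1/4$, and from $u_j\ge1-\delta-2\tau$ otherwise.

Now let $\tau\ge\tau_0$. Then $u_j\ge\gamma\tau\ge e$ for $j\notin S$. Put $\psi=n/|S|$. The identity $\prod u_j=1$ and AM–GM over $S$ give $Z\ge|S|(\gamma\tau)^{\psi-1}$. Since $\psi\le e^{\psi-1}$,

$$
1-b(S)\le\frac n{\gamma\tau Z}\le\psi(\gamma\tau)^{-\psi}\le\frac1{\gamma\tau}\le\theta_0 .
$$

**Step 3: proof of $(*)$.** By continuity, it suffices to show the following: if $(*)$ holds before time $\tau$, then $G_S-G_l\ge3\gamma$ at time $\tau$ for every outsider $l$.

*Case $\tau\le\tau_0$.* We measure how far attention is from being monotone in tree distance by

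$$
\Delta=\max\{u_j-u_l:\ 2\le D(i,j)\le D(i,l)\}\ge0,\qquad \theta=4(\Delta+2\delta)/\gamma .
$$

For any pair $j,l$ in this maximum, (12) gives $u_j\le(1+\theta)u_l$, and hence $b_j\ge(1-\theta)b_l$. It also gives $U\le(1+\theta)u_l$ for every outsider $l$. By AM–HM, the mean of $b$ over $S$ is therefore at least $(1-\theta)b_l$. We draw three conclusions.

(a) For an outsider $l$, all positions in $B_1(l)$ have the same distance from $i$. The masses of any two groups in $B_1(l)$ thus differ by at most $\theta$. By (10), $|G_l-H_l|\le\theta+\delta$.

(b) For an outsider $l$ we have $d\sigma\ge(1-\theta)p(B_1(l))$. For $1\le k<D(i,l)$, match $B_k(i)\setminus B_1(i)$ bijectively with $B_k(l)\setminus B_1(l)$. Every position in the first set is an outsider closer to $i$ than its partner. Together with (11), this gives

$$
p(B_k(i))\ge(1-\theta)\,p(B_k(l))+\lambda-q .
$$

For $k\ge D(i,l)$ the two blocks coincide. Hence $H_i-H_l\ge4\gamma-\theta$, and by (a) and (11),

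$$
G_S-G_l\ge4\gamma-2\theta-2\delta .
$$

(c) If $2\le D(i,j)\le D(i,l)$, then $p(B_k(j))\ge p(B_k(l))-\theta$ for every $k\ge1$. For $k<D(i,j)$, match the two blocks position by position. For $k\ge D(i,j)$, use $B_k(j)=B_k(i)$ and (b). With (a), this yields

$$
(u_j-u_l)'=G_l-G_j\le3\theta+2\delta .
$$

These estimates hold throughout $[0,\tau]$. Since $\Delta(0)\le2\delta$, (c) gives, for every $\tilde\tau\le\tau$,

$$
\theta(\tilde\tau)\le\frac{8\delta(2+\tau_0)}\gamma+\frac{12}\gamma\int_0^{\tilde\tau}\theta .
$$

By Grönwall's inequality, $\theta\le8\delta\gamma^{-1}(2+\tau_0)e^{12\tau_0/\gamma}$. Choose $\delta$ so that this is at most $\gamma/4$. Then (b) gives $G_S-G_l\ge3\gamma$.

*Case $\tau>\tau_0$.* By Step 2, the outsiders have total mass at most $\theta_0\le q$. For $1\le k<D(i,l)$, this gives $p(B_k(i))-p(B_k(l))\ge\lambda-q$, so $H_i-H_l\ge4\gamma$. By (10), $G_l\le H_l+\theta_0+\delta$. Hence $G_S-G_l\ge4\gamma-\theta_0-2\delta\ge3\gamma$.

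This proves $(*)$, and Step 2 gives the asserted bound on $1-b(S)$.

**Step 4: balancing the siblings.** Let $\tau\ge\tau_0$. Let $b_{\max}$ and $b_{\min}$ be the largest and smallest of the masses $b(S_k)$, and put

$$
Q=\frac{b_{\max}}{b_{\min}},\qquad\tilde b=\frac{\sum_kb(S_k)^2}{b(S)} .
$$

For $j\in S_k$, the value $(Kp)_j$ equals a quantity independent of $k$, minus $\kappa(1-\lambda)b(S_k)$. The $b$-weighted mean of $G$ over $S$ is within $2\theta_0$ of $\bar G$. Therefore

$$
\big|u_j'-\kappa(1-\lambda)(b(S_k)-\tilde b)\big|\le2\delta+2\theta_0\le\gamma_1\qquad(j\in S_k).
$$

We also have $\kappa(1-\lambda)\ge\nu/2$, $b_{\max}\ge1/d$, and

$$
\tilde b-b_{\min}\ge b_{\max}(b_{\max}-b_{\min}),\qquad b_{\max}-\tilde b\ge b_{\min}(b_{\max}-b_{\min}).
$$

If $Q\ge1+\eta$, then $\tilde b-b_{\min}\ge\eta/(2d^2)$, so $u_j'\le-\gamma_1$ throughout every lightest group. If $Q=1+\eta$, then also $b_{\max}-\tilde b\ge\eta/(4d^2)$, so $u_j'\ge\gamma_1$ throughout every heaviest group.

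Let $V_k=\sum_{j\in S_k}1/u_j$, so that $Q=\max_kV_k/\min_kV_k$. By the previous paragraph, $Q$ has negative right derivative whenever $Q=1+\eta$. Thus the condition $Q\le1+\eta$ persists once it holds.

While $Q>1+\eta$, Cauchy–Schwarz gives, for every lightest group,

$$
\Big(\frac m{V_k}\Big)'=\frac m{V_k^2}\sum_{j\in S_k}\frac{u_j'}{u_j^2}\le-\gamma_1 .
$$

So the positive quantity $\max_km/V_k$ decreases at rate at least $\gamma_1$. At time $\tau_0$ it is at most $2+2\tau_0$, by (9). It follows that $Q\le1+\eta$ from time $\tau_*=\tau_0+(2+2\tau_0)/\gamma_1$ onward. Together with $1-\eta\le b(S)\le1$, this gives $|b(S_k)-1/(d-1)|\le2\eta/(d-1)\le\eta$. ∎

### A.3 Properties of the latent tree

**Lemma 1.** *The choice (2) satisfies (5), with $\nu>0$ depending only on $d$ and $\rho$.*

*Proof.* If $\rho^2<1-1/d$, then $\kappa\in[\frac12,1)$, because $a_s\ge a_L$. Take $\nu=\min\{\frac12,\ d(1-\rho^2)-1\}$.

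Otherwise $\rho^2\ge2/3$. The concave function $3\rho-\rho^5$ is at least $2$ at both ends of $[\sqrt{2/3},1]$, and hence on the whole interval. The accuracy of a majority increases with the odd number of voters (Condorcet's jury theorem). Comparing with three voters gives $\mu(\rho^2)\ge(3\rho^2-\rho^6)/2\ge\rho$.

By induction $\varphi_s\ge\rho$, so $a_s\in[\rho^4,\rho^2]$. Thus $1-\rho^2\le\kappa\le1-\rho^4\le2(1-\rho^2)$. Take $\nu=1-\rho^2$. ∎

For layer $s$, define the matrix $A$ by letting $a_sA_{jl}$ be the expectation of $\langle M^{s-1}_jM^{s-1}_l\rangle$. Put $\varphi_v=\mathbb E[M_vy_v]$.

**Lemma 2.** *Let $0<\delta'\le\delta$. There is $\delta_1=\delta_1(d,\rho,\delta)>0$ such that, under either hypothesis on the $\rho_v$ in Theorem 3, the following hold.*

1. *In every layer, $a_s|A_{jl}-K_{jl}|\le\delta c/4$. If $\rho>\rho_c$, then $\varphi_v$ is bounded below by a positive constant.*
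2. *If $N\ge C(\delta')c^{-2}\log n$, then with probability at least $1-1/n$, we have $|\langle M^{s-1}_jM^{s-1}_l\rangle-a_sA_{jl}|\le\delta'c/4$ for all $s,j,l$.*

*Proof.* Within one group, $M^{s-1}_jM^{s-1}_l=1$, so the contrast is $c=a_s(1-\kappa)$. On noise, the majorities of distinct groups are independent and have mean zero.

On data, sign symmetry gives $\mathbb E[M_v\mid y_v]=\varphi_vy_v$. For distinct nodes $v,v'$ of equal height, the Markov property then gives

$$
\mathbb E[M_vM_{v'}]=\varphi_v\varphi_{v'}\prod_{e\in\mathrm{path}(v,v')}\rho_e, \tag{13}
$$

where $\rho_e$ is the parameter of the lower endpoint of edge $e$. Also, $\varphi_v$ is the expected majority of independent signs with means $\rho_o\varphi_o$, where $o$ ranges over the children of $v$. If all $\rho_v=\rho$, it follows that $A=K$.

In the other case, write $\varphi_s(\cdot)$ for the dependence on $\rho$. Monotonicity of majority gives $\varphi_s(\rho-\delta_1)\le\varphi_v\le\varphi_s(\rho+\delta_1)$ for nodes of height $s$. The limit $\varphi_\infty(\cdot)$ is positive and continuous on $(\rho_c,1)$, because $\mu(t)/t$ is continuous and strictly decreasing. By Dini's theorem, $\varphi_s\to\varphi_\infty$ uniformly near $\rho$, so the functions $\varphi_s$ are equicontinuous there.

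A product over $2D$ edges differs from $\rho^{2D}$ by at most $2D\delta_1(\rho+\delta_1)^{2D-1}$. This tends to $0$ with $\delta_1$, uniformly in $D$. Since $c$ is bounded below, part 1 follows for small $\delta_1$. We take $\delta_1$ small enough that $[\rho-\delta_1,\rho+\delta_1]\subset(\rho_c,1)$.

For part 2, apply Hoeffding's inequality to each of the two empirical means, with accuracy $\delta'c/8$. The total failure probability is at most $4Ln^2\exp(-N\delta'^2c^2/128)$. ∎

### A.4 End-to-end learning (Theorem 3)

**Constants.** Let $m_0=q-\lambda/2>0$. We may assume $d\eta\le m_0/2$. Take $\delta$ and $\tau_*$ from Theorem 2, and reduce $\delta$ so that $\delta\le\min\{\eta,\lambda^2/2,\nu,1-\rho^2\}$.

Fix $\delta'\in(0,\delta]$. The choice $\delta'=\delta$ suffices here, and Theorem 4 will use a smaller one. We work on the event of Lemma 2. Put

$$
\xi=\frac{\delta'c}{16},\qquad r=\frac{c\lambda^2}2,\qquad W=\frac{e^{C_1n}}c,\qquad\ell=\log\frac1\varepsilon,\qquad\bar t=\frac{3L\ell}r .
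$$

For a large constant $C_1$, we have

$$
\frac{(1-\lambda)c\,(W^2-1)}{8n^2(2+2\tau_*)^n}\ge\tau_*,\qquad4nLe^{-2m_0W}\le\xi,\qquad m_0Wr\ge4L. \tag{14}
$$

For a large constant $C$, the hypothesis $\ell\ge Cn/c^2$ then gives

$$
\bar t\sqrt\varepsilon\le\frac{\delta'}{16},\qquad\frac{2+\log W}r\le\frac\ell{16},\qquad2n\varepsilon\le\xi. \tag{15}
$$

**Step 1: a clipped flow.** Consider (3) with each $g^s_i(x)$ clipped to $[-\xi,\xi]$. This system is locally Lipschitz and still preserves $\prod_ju^s_{ij}=1$. Since $|f^k_i|\le1$, it satisfies

$$
|\dot w_k|\le4w_k\max_{i,x}|f^k_i|\le4w_k,\qquad|\dot z^k_{ij}|\le8w_k^2. \tag{16}
$$

It therefore has a global solution with positive weights. We prove the conclusions for this solution. Step 4 shows that the clipping is never active, so this solution is also the solution of (1).

**Step 2: a layer with accurate inputs.** Suppose that $|h^{s-1}_j-M^{s-1}_j|\le\xi$ for all $j$ and $x$. Then $(f^s_i+g^s_i)h^{s-1}_j$ is within $3\xi$ of $\sum_lp^s_{il}M^{s-1}_lM^{s-1}_j$. By Lemma 2,

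$$
|\hat G^s_{ij}-a_s(Ap^s_i)_j|\le6\xi+\frac{\delta'c}4\le\frac{3\delta'c}4,\qquad|\hat G^s_{ij}-a_s(Kp^s_i)_j|\le\delta c. \tag{17}
$$

Since $c\le a_s$, the second condition of (8) holds. Moreover $K\ge0$ entrywise, $a_sK_{ii}=c$ and $p^s_{ii}\ge\lambda$. So (3) gives

$$
\dot w_s/w_s\ge c\lambda^2-\delta c\ge r. \tag{18}
$$

**Step 3: induction over layers.** Let $t_0=0$, and for $s\ge1$ let $t_s$ be the first time at which $w_s=W$. We prove three statements by induction on $s$:

- (i) $t_s\le3s\ell/r$.
- (ii) On $[0,t_s]$, we have $\varepsilon^{3/2}\le w_k\le\varepsilon^{1/2}$ for all $k>s$.
- (iii) For $t\ge t_s$, we have $|h^s_i-M^s_i|\le\xi$ for all $i$ and $x$.

They are trivial for $s=0$. Assume them for $s-1$.

*Waiting.* On $[0,t_{s-1}]$, (15) and (16) give $|z^s_{ij}|\le8\varepsilon\bar t\le\delta'/2$. This proves part 1 of the theorem. It also gives $|u^s_{ij}(t_{s-1})-1|\le\delta'$.

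*Proof of (i).* From $t_{s-1}$ on, (17) and (18) hold. Hence $0<t_s-t_{s-1}\le(3\ell/2+\log W)/r\le3\ell/r$.

*Proof of (ii).* Split $[0,t_s]$ at $t_{s-1}$ and at the time when $w_s=1$. By (18) and (15),

$$
\int_0^{t_s}\min\{1,w_s\}\,dt\le\bar t\sqrt\varepsilon+\frac1r+\frac{\log W}r\le\frac\ell{16}.
$$

As long as all weights above layer $s$ are at most $1$, we have $|f^k_i|\le\min\{1,w_s\}$ for $k>s$. Then (16) gives $|\log(w_k/\varepsilon)|\le\ell/4$. By continuity, this bound holds on all of $[0,t_s]$, which proves (ii).

*Attention.* Fix a query $i$ and start its clock (6) at $t_{s-1}$. Both conditions of (8) hold, so (9) holds on the range of the clock. If $\tau$ stayed bounded, then so would $Z$, contradicting (6) and (18). Thus $\tau\to\infty$, and Theorem 2 applies.

By (16), $\int_{t_{s-1}}^{t_s}w_s^2\,dt\ge(W^2-1)/8$. If $\tau(t_s)<\tau_*$, then (6), (9) and the first inequality of (14) would give $\tau(t_s)\ge\tau_*$, a contradiction. So $\tau(t_s)\ge\tau_*$, and Theorem 2 proves part 2.

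*Proof of (iii).* Let $Y$ be the sum of the values $M^{s-1}$ of the $d-1$ sibling groups. For $t\ge t_s$ and every input,

$$
|f^s_i-(\lambda M^{s-1}_i+qY)|\le d\eta+\xi\le m_0 .
$$

The integer $Y$ is even. If $Y=0$, then $M^s_i=M^{s-1}_i$. If $|Y|\ge2$, then $M^s_i=\operatorname{sign}Y$. In both cases

$$
M^s_i(\lambda M^{s-1}_i+qY)\ge\min\{\lambda,\ 2q-\lambda\}=2m_0 .
$$

Consequently,

$$
M^s_if^s_i\ge m_0,\qquad|h^s_i-M^s_i|\le2e^{-2m_0w_s}\le\xi\qquad(t\ge t_s). \tag{19}
$$

This proves (iii). Since $w_s\to\infty$, it also proves part 3.

**Step 4: the clipping is inactive.** We bound the unclipped $g^s_i$ along the clipped trajectory. For $t\le t_s$, (4), (ii) and (15) give $|g^s_i|\le2n\varepsilon\le\xi$.

Now let $t=t_s+t'$ with $t'\ge0$. By (ii) and (16), $w_k\le e^{4t'}$ for $k>s$. By (18), $w_s\ge W(1+rt')$. Using $\tanh'(y)\le4e^{-2|y|}$ together with (4), (19) and (14),

$$
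|g^s_i|\le4nL\exp\big(-2m_0W(1+rt')+8Lt'\big)\le4nLe^{-2m_0W}\le\xi .
$$

So the clipped flow solves (1). ∎

**A general root.** The proof uses the data only through the estimates of Lemma 2 for the layers present in the network. Changing the joint law of the root's children affects only the entries with $D(j,l)=R$. For these entries, both $a_s|A_{jl}|$ and $a_sK_{jl}$ are at most $(\rho+\delta_1)^{2(R-1)}$. When $\rho>\rho_c$, this is at most $\delta c/8$ once $R$ exceeds a constant. This proves the remark on class labels in Section 5.

### A.5 Drop and rebound (Theorem 4)

We use the clock (6) of query $i$, started at $t_{s-1}$. We may assume $\zeta\le\frac12\min\{\nu,1-\rho^2\}$.

The matrix $A$ is symmetric, has entries in $[0,2]$, and depends only on the groups of its indices. Put $\pi_l=\lambda A_{il}$, and let $\pi_*$ be its value on $S_*$. Then

$$
\lambda/2\le\pi_*\le1,\qquad\pi_l\le\pi_*-\lambda\zeta\quad(l\notin S_*).
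$$

For siblings, the last inequality follows from salience and $a_s\le1$. For duplicates and outsiders it follows from $|A_{il}-K_{il}|\le\delta/4$.

Set $\iota=\lambda\zeta/8$ and $\chi=\lambda\iota/32$. Let $\omega>0$ be sufficiently small in terms of $\lambda$ and $\zeta$. Call $l$ *far* if $D(i,l)>R/2$. By (13), $A_{jl}\le(\rho+\delta_1)^{2D(j,l)}/a_s$, and $a_s$ is bounded below. Taking $\delta'\le\omega$ and $R$ large, we therefore have:

- $|u_j(0)-1|\le\omega$, and $|G_j-(Ap)_j|\le\omega$ by (17).
- Every row of $A$ has mean at most $\omega$.
- All but a fraction $\omega$ of the positions are far, and $A_{jl}\le\omega$ whenever $j\in B_1(i)$ and $l$ is far.

**Phase 1: the salient group gains a lead.** Let $\tau_1=(1-2\chi)/\pi_*\in[1/2,\ 2/\lambda]$. As long as all $u_j\ge\chi$, the bound $Z\ge n$ gives $b_j\le1/(\chi n)$, and hence $0\le(Ab)_j\le\omega/\chi$.

We have $(Ap)_j=\pi_j+(1-\lambda)(Ab)_j$ and $\sum_jb_j(Ap)_j=p^\top Ab$. It follows that $|u_j'+\pi_j|\le3\omega/\chi$. For small $\omega$ and $\tau\le\tau_1$,

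$$
|u_j(\tau)-(1-\pi_j\tau)|\le\chi/2 .
$$

This keeps every $u_j\ge3\chi/2$, so the estimate holds on all of $[0,\tau_1]$. At time $\tau_1$ it gives

$$
u_j\le3\chi\ \ (j\in S_*),\qquad u_l\ge4\iota\ \ (l\notin S_*),\qquad u_l\ge1-\chi\ \ (l\text{ far}).
$$

**Phase 2: the softmax saturates.** On $I=[\tau_1,\tau_1+\iota]$, (9) gives $u_l\ge2\iota$, and hence $b_l\le1/(2\iota n)$, for every $l\notin S_*$.

Let $b_*=b(S_*)$, and let $\Gamma$ be the common value of $(Ap)_j$ on $S_*$. Then $\Gamma\ge\pi_*\ge\lambda/2$. Positions outside $S_*$ contribute at most $\omega/(2\iota)$ to $\sum_lb_l(Ap)_l$. So, with absolute implied constants,

$$
\bar G=b_*\Gamma+O(\omega/\iota),\qquad u_j'=-(1-b_*)\Gamma+O(\omega/\iota)\quad(j\in S_*).
$$

Since $u_j$ stays positive, $\int_I(1-b_*)\Gamma\,d\tau\le4\chi$.

For far $l$ we have $G_l=O(\omega/\iota)$, so $u_l'=b_*\Gamma+O(\omega/\iota)$. On the second half of $I$, every far position therefore satisfies

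$$
u_l\ge(1-\chi)+(\lambda\iota/4-4\chi)-\chi=1+\lambda\iota/16 .
$$

The other positions outside $S_*$ number at most $\omega n$ and have $u_l\ge2\iota$. For small $\omega$, it follows that $\sum_{l\notin S_*}\log u_l\ge c_1n$ for a constant $c_1>0$. The identity $\prod u_j=1$ and AM–GM over $S_*$ now give, on the second half of $I$,

$$
Z\ge me^{c_1n_s},\qquad1-b_*\le\frac n{2\iota Z}\le\frac{n_s}{2\iota}e^{-c_1n_s}.
$$

**Returning to real time.** Let $t^\circ$ correspond to $\tau_1+\iota$. By (6),

$$
\int_{t_{s-1}}^{t^\circ}w_s^2\,dt\ge\int_IZ\,d\tau\ge\frac\iota2e^{c_1n_s}. \tag{20}
$$

By (18), $\frac{d}{dt}w_s^2\ge2rw_s^2$, so $w_s(t^\circ)^2\ge r\iota e^{c_1n_s}$. The rate $r$ is bounded below because $\rho>\rho_c$. Part 2 of Theorem 3 forces $t^\circ<t_s$. This proves part 1 with $c'=c_1/4$, once $n_s$ is large.

In the frozen one-layer network, $g\equiv0$, $h^0=M^0$ and $u(0)=1$. Thus (7), (8) and (17) hold, and $\tau\to\infty$ by (6) and (9). Both phases apply unchanged, and (20) becomes $w^2t^\circ\ge\frac\iota2e^{c_1n}$. This proves part 2. ∎
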